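# Convergence of solutions versus convergence of bounds in convex-concave two-stage stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper compares the quality of the first-stage solutions produced by first and cross moment bounds with the gap between those bounds. The setting is a two-stage linear program with complete fixed recourse and a bounded first-stage feasible set. The random vector has a bounded density on a rectangle; $K$ of its components enter the constraints and the others enter the costs. On a rectangular partition of mesh $\delta$ the gap is $O(\delta^2)$. We show that the true loss of the approximate solution is $O(\delta^{\min\{K+1,4\}})$, up to logarithmic factors, along any prescribed sequence of partitions with geometrically decreasing mesh, for almost all first-stage costs and right-hand side coefficients. No curvature assumption is needed. Under a nondegeneracy condition a corresponding estimate holds for the mean loss, also for well-spread finite scenario sets, and its exponent is best possible for every $K$.

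*Keywords:* Stochastic programs with recourse; First and cross moment bounds; Rectangular partitions; Convergence of optimal solutions

## 1. Introduction

A decision that must be made before uncertain data are observed is usually computed from a coarse description of those data. One may ask that this description estimate the optimal expected cost, or only that it recommend a good decision. The two aims need not be reached at the same speed. We compare them for the two-stage program

$$Z^*:=\min_{x\in X}\ c'x+E\phi(x),\qquad E\phi(x):=E\,\varphi\big(h(\xi)-T(\xi)x,\eta\big),\tag{1}$$

where

$$\varphi(z,\eta):=\min\{q(\eta)'y: Wy=z,\ y\ge0\}.\tag{2}$$

Here $X\subset\mathbb R^n$ is a nonempty polytope, $W$ has $m$ rows, $q$ is affine, $h(\xi)=h_0+H\xi$ and $T(\xi)=T_0+\sum_k\xi_kT_k$. The vector $(\xi,\eta)$ has distribution $P$ on $\Omega=\Xi\times\Theta=[0,1]^K\times[0,1]^L$, with $K\ge1$ and $L\ge0$. Its components may be dependent. Throughout, the recourse is complete and $W'\pi\le q(\eta)$ is solvable for each $\eta\in\Theta$. The recourse cost is then finite, convex in $\xi$ and concave in $\eta$.

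Bounds-based methods partition $\Omega$ and bound the conditional expectation on each cell by means of a few moments; see Frauendorfer [8], Kuhn [11] and the survey of Maggioni and Spinelli [14]. Edirisinghe and Ziemba [5] implemented their first and cross moment bounds [4] on rectangles. They minimize the lower model to obtain $x_{\rm L}$ and evaluate the upper model there. The resulting gap bounds

$$\operatorname{loss}(x_{\rm L}):=c'x_{\rm L}+E\phi(x_{\rm L})-Z^* .$$

On randomly generated problems they noticed that $x_{\rm L}$ settled early, and they asked whether the solutions converge well ahead of the bounds [5, Section 5]. We study a quantitative form of this question, which does not appear to have been considered: *which power of the gap governs the loss?*

On cells of side $\delta$ the gap is $O(\delta^2)$, and worst-case stability theory promises no smaller loss. Under strong convexity or quadratic growth, the error in the solution is bounded by the square root of the error in the objective, or by a multiple of the error in its subgradients; see Römisch and Schultz [15,16] and Shapiro [18]. Either route gives $|x_{\rm L}-x^*|=O(\delta)$. Exact solutions can be obtained from cells aligned with the kinks of the recourse function, as in Song and Luedtke [19] and Forcier and Leclère [7], but such cells are generally not rectangles.

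Closest in spirit to the present paper is the work of Heitsch, Leövey and Römisch [10]. They show that a generic position of the kinks relative to the coordinate axes favors quasi-Monte Carlo integration. That averaging over directions reduces the discrepancy of half-spaces is classical; see Beck and Chen [2] and Alexander [1]. Here the cells are arbitrary and deterministic, the lower bound need not be an integral against any measure, and the error matters at a point selected by the optimization.

Put

$$\rho_K(\delta):=\delta^{\min\{K+1,4\}}\quad(K\ne3),\qquad \rho_3(\delta):=\delta^4\log(1/\delta).$$

We fix $W,q,T,X,P$ and the partitions, and let $(c,h_0,H)$ vary. The results are as follows.

(i) If $P$ has a bounded density and the $\nu$th partition has mesh $\delta_\nu\to0$, then for almost all $(c,h_0,H)$ both the loss and $|x_{\rm L}-x^*|^2$ are $o(\nu^2\rho_K(\delta_\nu))$.

(ii) Suppose also that $K\ge2$, that the density is bounded away from zero, and that all sides of the cells are comparable to $2^{-\nu}$. For almost all problems whose optimal recourse cost is not affine in $\xi$, the gap has exact order $\delta_\nu^2$. Up to logarithmic factors, the loss is then at most $\mathrm{gap}^{3/2}$ for $K=2$ and $\mathrm{gap}^2$ for $K\ge3$.

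(iii) On compact sets of data satisfying a nondegeneracy condition, the mean loss is $O(\rho_K(\delta))$. This only requires that $P$ be well spread at scale $\delta$. The exponent is best possible. In particular, for $K=1$ the mean loss can be of order $\delta^2$.

Section 2 recalls the bounds and estimates their error on a cell. Section 3 shows that the gradient errors of different cells cancel in mean square. Section 4 derives the rates for the solutions. Section 5 treats the gap, sharpness and multiple partitioning, and Section 6 contains concluding remarks.

## 2. Bounds on a rectangular partition

Write $\tilde\xi=(1,\xi)$ and let $\mathbb M=\mathbb R^{m\times(K+1)}$, with the Euclidean norm $|\cdot|$. With $M=(h_0,H)$ and $\mathcal Tx=(T_0x,\dots,T_Kx)$,

$$h(\xi)-T(\xi)x=(M-\mathcal Tx)\tilde\xi .$$

We call $(c,M)$ an *instance*. "Almost all" refers to Lebesgue measure.

A *rectangular partition of mesh $\delta$* is a finite Borel partition of $\Omega$ into cells $\Omega_r$ whose closures $\Xi_r\times\Theta_r$ are non-overlapping, full-dimensional, axis-parallel boxes with sides at most $\delta$. We take $\delta\le1/(4K+4L)$. Let $(\xi^r,\eta^r)$ be the center of the box and $p_r=P(\Omega_r)$. Cells with $p_r=0$ are discarded. Assume that

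$$P(\text{any axis-parallel cube of side }\delta)\le\beta\delta^{K+L}.\tag{3}$$

This holds for all $\delta$ if $P$ has a density bounded by $\beta$. For a given $\delta$ it also admits finite scenario sets. Constants $C$ may depend on $W,q,T,X,K,L,\beta$ and on bounded sets under discussion. They do not depend on $\delta$, on the partition, or otherwise on $P$.

Let $\mathcal P_r$ be the set of probability measures on $\Xi_r\times\Theta_r$ under which $\xi$, $\eta$ and $\xi\eta'$ have the same means as under $P(\cdot\mid\Omega_r)$. For $N\in\mathbb M$ define

$$\begin{aligned}
\psi_r^{\rm E}(N)&:=E[\varphi(N\tilde\xi,\eta)\mid\Omega_r],\\
\psi_r^{\rm U}(N)&:=\sup_{Q\in\mathcal P_r}\int\varphi(N\tilde\xi,\eta)\,dQ,\\
\psi_r^{\rm L}(N)&:=\sup\big\{E[\pi(\eta)'N\tilde\xi\mid\Omega_r]:\ \pi\text{ affine},\ W'\pi(v)\le q(v)\text{ at each vertex }v\text{ of }\Theta_r\big\},\\
\psi_r^{\rm S}(N)&:=E[\varphi(N(1,\xi+\delta\upsilon),\eta)\mid\Omega_r],
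\end{aligned}$$

where $\upsilon$ is uniform on $[-1,1]^K$ and independent of $(\xi,\eta)$. Put $\Psi^i=\sum_rp_r\psi_r^i$ and $\phi_i(x)=\Psi^i(M-\mathcal Tx)$.

Thus $\phi_{\rm E}=E\phi$, and $\phi_{\rm U}$ is the upper bound of Edirisinghe and Ziemba in its moment form [5, (17)]. The program defining $\psi_r^{\rm L}$ is the linear programming dual of their lower bound [5, (12)]. In the language of [12], it optimizes over affine dual decision rules. The smoothed function $\Psi^{\rm S}$ serves only in the proofs. We denote by $x_{\rm L}$ and $x_{\rm U}$ arbitrary minimizers over $X$ of $c'x+\phi_{\rm L}(x)$ and $c'x+\phi_{\rm U}(x)$.

We shall need a standard sensitivity result.

**Theorem 2.1** (see Schrijver [17, Theorem 10.5]). *For each real matrix $A$ there is a constant $C_A$ with the following property. If $\max\{w'y:Ay\le b^1\}$ and $\max\{w'y:Ay\le b^2\}$ are finite, then each optimal solution of the first program lies within $C_A|b^1-b^2|$ of an optimal solution of the second.*

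A *wall* is a hyperplane of $\mathbb R^m$ spanned by columns of $W$ (the origin, if $m=1$). Let $\mathcal A$ contain one unit normal to each wall. The components of the complement of the walls are called *chambers*.

The feasible bases of (2) are the same throughout a chamber $\sigma$. Hence $\varphi(z,\eta)=\pi_\sigma(\eta)'z$ on $\sigma$, where $\pi_\sigma(\eta)$ is the unique dual solution. By Theorem 2.1, $\pi_\sigma$ is Lipschitz on $\Theta$. Complete recourse makes the dual feasible sets uniformly bounded, so $\varphi(\cdot,\eta)$ is uniformly Lipschitz.

The reduced costs of all bases of $W$ form a finite family of affine functions of $\eta$. Call a cell *regular* if no nonconstant member of this family has a zero in $\Theta_r$. The dual feasible bases are then the same throughout $\Theta_r$, so each $\pi_\sigma$ is affine there. Call the cell *cut at $N$* if

$$|a'N\tilde\xi^r|\le2\sqrt K\,\delta\,|a'N|\quad\text{for some }a\in\mathcal A .$$

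If it is not cut, then $N\tilde\xi$ stays in one chamber for $|\xi-\xi^r|_\infty\le2\delta$.

In this section and the next, fix $i,j\in\{\rm E,L,U,S\}$ and put

$$\gamma_r=\psi_r^i-\psi_r^j,\qquad G=\Psi^i-\Psi^j .$$

**Lemma 2.2.** (a) *Each $\psi_r^i$ is finite and convex, vanishes at $0$, and satisfies*

$$|\psi_r^i(N+D)-\psi_r^i(N)|\le C\big(|D\tilde\xi^r|+\delta|D|\big).\tag{4}$$

(b) *On the open cone of matrices at which cell $r$ is not cut, $\gamma_r$ is locally $C\delta$-Lipschitz. It vanishes there if the cell is regular.*

**Proof.** For $i\ne\rm L$, the function $\psi_r^i$ is a supremum of integrals $\int\varphi(N\tilde\xi,\eta)\,dQ$. Each $Q$ is carried by $\{|\xi-\xi^r|_\infty\le2\delta\}\times\Theta_r$ and has the conditional first and cross moments. This gives (a).

Near a matrix at which the cell is not cut, each integral is linear in $N$, with gradient $\int\pi_\sigma(\eta)\tilde\xi'\,dQ$. This gradient is within $C\delta$ of

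$$Y:=\pi_\sigma(\eta^r)(\tilde\xi^r)'.$$

Hence $\psi_r^i-\langle Y,\cdot\rangle$ is locally $C\delta$-Lipschitz. For a regular cell the gradient is determined by the first and cross moments, so $\psi_r^i=\psi_r^{\rm E}$ there.

It remains to prove the same facts for $\psi_r^{\rm L}$. Since $L\delta\le1/2$, we can choose a vertex $v$ of $\Theta_r$ such that the segments of length $L\delta$ drawn from $v$ along the edges of $\Theta_r$ stay in $\Theta$. They span a simplex containing $\Theta_r$. Interpolating dual feasible points at the vertices of this simplex gives a feasible affine rule. Every feasible rule is dual feasible throughout $\Theta_r$, and is therefore bounded there by $C$. This gives (a).

Suppose the cell is not cut at $N$. If it is regular, then $\pi_\sigma$ is a feasible rule that is pointwise optimal, so $\psi_r^{\rm L}(N)=\psi_r^{\rm E}(N)$.

In general, parametrize $\Theta_r$ affinely as $\eta(s)$, $s\in[-1,1]^L$. The constraints on the rule become

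$$W'\Big(\pi^0+\sum_ls_l\pi^l\Big)\le q(\eta(s)),\qquad s\in\{-1,1\}^L,$$

and their matrix depends only on $W$ and $L$. If all right-hand sides are replaced by $q(\eta^r)$, the constant rule $\pi_\sigma(\eta^r)$ is optimal. By Theorem 2.1, the original program has an optimal rule within $C\delta$ of this constant on $\Theta_r$. Thus $\psi_r^{\rm L}$ has a subgradient within $C\delta$ of $Y$ at each such $N$, which proves (b). □

Call $N$ *nondegenerate* if $a'N\ne0$ for all $a\in\mathcal A$. By (3), $P(A)\le\beta\operatorname{vol}(A+[-\delta,\delta]^{K+L})$ for Borel sets $A\subset\Omega$. Also, for $b\ne0$ the set $\{\xi\in[-2,2]^K:|b'\tilde\xi|\le t|b|\}$ lies in a slab of width $Ct$. Consequently, at a nondegenerate $N$,

$$\sum_{r\text{ cut or irregular}}p_r\le C\delta,\qquad\sum_{r\text{ cut and irregular}}p_r\le C\delta^2.\tag{5}$$

With $d_{rs}=|\xi^r-\xi^s|$, the same facts give, for each cell $s$ and each $t\ge\delta$,

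$$\sum_{r:\,d_{rs}\le t}p_r\le Ct^K,\qquad\sum_{r\text{ cut}:\,d_{rs}\le t}p_r\le C\delta t^{K-1}.\tag{6}$$

**Lemma 2.3.** (a) *$G$ is $C\delta$-Lipschitz. On bounded sets, $|\gamma_r|\le C\delta$ and $|G|\le C\delta^2$.*

(b) *For $\kappa>0$, the function $\Psi^{\rm S}$ has a $(C/\kappa)$-Lipschitz gradient on $\{N:|a'N|\ge\kappa\text{ for all }a\in\mathcal A\}$. So does $\Psi^{\rm E}$ if $P$ has a density bounded by $\beta$.*

**Proof.** (a) Lemma 2.2 and (5) give $|\nabla G|\le C\delta$ almost everywhere.

If cell $r$ is not cut at $N$, integration along the ray from $0$ gives $|\gamma_r(N)|\le C\delta|N|$. For general $N$ in a bounded set, fix a point $z_0$ on no wall, and let $D_0$ be the matrix with $D_0\tilde\xi\equiv z_0$. The values $t\in[0,1]$ for which the cell is cut at $N+tD_0$ have measure at most $C\delta$. For small $\delta$, the cell is therefore not cut for some $t\le2C\delta$, and (4) gives $|\gamma_r(N)|\le C\delta$. For $\delta$ bounded below, (4) alone suffices.

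By (5), $|G|\le C\delta^2$ at nondegenerate matrices, and by continuity at the others.

(b) The vector $\xi+\delta\upsilon$ has density at most $C$. Write $\hat\xi=(1,\xi+\delta\upsilon)$. At a nondegenerate $N$, the point $N\hat\xi$ lies almost surely in a chamber, and

$$\nabla\Psi^{\rm S}(N)=E[\nabla_z\varphi(N\hat\xi,\eta)\,\hat\xi'].$$

The integrands at $N$ and $N+D$ are bounded, and differ only if $|a'N\hat\xi|\le C|D|$ for some $a$. This event has probability at most $C|D|/\kappa$. The proof for $\Psi^{\rm E}$ is the same. □

## 3. Cancellation of errors across cells

The Lipschitz constant in Lemma 2.3 was obtained by adding the absolute contributions of the cut cells. We now show that these contributions are nearly orthogonal as functions of $N$. The reason is that the values of $N\tilde\xi$ at two distant cells can be varied separately, while by (4) a cell reacts only weakly to a variation that vanishes at its center.

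**Theorem 3.1.** *Under (3), for each bounded Borel set $\mathcal N\subset\mathbb M$,*

$$\int_{\mathcal N}|\nabla G(N)|^2\,dN\le C\rho_K(\delta).$$

**Proof.** By Lemma 2.2 and (5), the irregular cells contribute at most $C\delta^2$ to $|\nabla G|$ almost everywhere. We may therefore restrict all sums to regular cells.

Choose a smooth $w\ge0$ that equals $1$ on $\mathcal N$ and has compact support in an open ball $\mathcal B$. Let $\chi_r$ be the indicator of the closed set on which cell $r$ is cut. Fix a coordinate vector $e\in\mathbb R^m$, and let $\partial_b$ denote differentiation in the direction $eb'$, for $b\in\mathbb R^{K+1}$. On $\mathcal B$,

$$|\gamma_r|\le C\delta\chi_r,\qquad|\partial_b\gamma_r|\le C\big(|b'\tilde\xi^r|+\delta|b|\big)\chi_r\ \text{ a.e.}\tag{7}$$

It suffices to bound $\sum_{r,s}p_rp_sI_{rs}$ for each coordinate vector $b$, where

$$I_{rs}:=\int w\,\partial_b\gamma_r\,\partial_b\gamma_s .$$

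Since $|I_{rs}|\le C\int_{\mathcal B}\chi_r\le C\delta$, the pairs with $d_{rs}\le\delta$ contribute at most $C\delta^{K+1}$, by (6).

To treat the other pairs, we attach a measure to each cell $s$. Use coordinates $(z,\hat N)$ defined by $N\tilde\xi=z+\hat N(\xi-\xi^s)$, and let $\Delta_s$ be the Laplacian in $\hat N$. By convexity, $\Delta_s(\psi_s^i+\psi_s^j)$ is a nonnegative measure. On $\mathcal B$ put

$$\mu_s:=\chi_s\big(\delta\,dN+\Delta_s(\psi_s^i+\psi_s^j)\big).$$

By (4), both functions are $C\delta$-Lipschitz in $\hat N$. Test the Laplacian against a nonnegative function of $z$ times a fixed cutoff in $\hat N$, and integrate by parts once. This shows that the $z$-marginal of $\mu_s$ has density at most $C\delta$. That marginal is carried by a bounded set within $C\delta$ of the walls. Hence

$$\mu_s(\mathcal B)\le C\delta^2.\tag{8}$$

Moreover, $\mu_s$ gives no mass to degenerate matrices, since for these $z$ lies on a wall.

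Now let $d=d_{rs}>\delta$. Define $u$ by

$$u'\tilde\xi=(b'\tilde\xi^r)\,\frac{(\xi-\xi^s)'(\xi^r-\xi^s)}{d^2},$$

and put $v=b-u$. Then $u'\tilde\xi^s=0$, $v'\tilde\xi^r=0$ and $|u|,|v|\le C/d$. From (7) and convexity we obtain, on $\mathcal B$,

$$|\partial_u\gamma_s|\le\frac{C\delta}{d}\chi_s,\qquad|\partial_v\gamma_r|\le\frac{C\delta}{d}\chi_r,\qquad|\partial_u^2\gamma_s|\le\frac{C}{d^2}\mu_s,\qquad|\partial_v^2\gamma_r|\le\frac C{d^2}\mu_r.\tag{9}$$

The last two are inequalities between measures.

Substitute $\partial_b=\partial_u+\partial_v$ in $I_{rs}$. The term containing $\partial_v\gamma_r\,\partial_u\gamma_s$ is controlled directly by (9). Integration by parts, justified by mollification, gives

$$\int w\,\partial_u\gamma_r\,\partial_v\gamma_s=\int\partial_v(w\gamma_r)\,\partial_u\gamma_s+\int\partial_v(\gamma_r\,\partial_uw)\,\gamma_s,$$

$$\int w\,\partial_u\gamma_r\,\partial_u\gamma_s=-\int\gamma_r\,\partial_uw\,\partial_u\gamma_s-\int w\gamma_r\,d(\partial_u^2\gamma_s).$$

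The remaining term is symmetric to the last one. Each differentiation of $w$ along $u$ or $v$ costs a factor $C/d$. Thus (7) and (9) yield

$$|I_{rs}|\le\frac{C\delta}{d_{rs}^2}\Big(\int\chi_r\,d\mu_s+\int\chi_s\,d\mu_r\Big).\tag{10}$$

Let $t$ run through those of the numbers $2\delta,4\delta,\dots$ that do not exceed $2\sqrt K$. At each nondegenerate $N$, (6) gives

$$\sum_{r:\,d_{rs}>\delta}p_r\,\chi_r(N)\,d_{rs}^{-2}\le C\delta\sum_tt^{K-3}.$$

Combining this with (8) and (10),

$$\sum_{d_{rs}>\delta}p_rp_s|I_{rs}|\le C\delta^4\sum_tt^{K-3}\le C\rho_K(\delta).\qquad\square$$

## 4. Convergence of the first-stage solutions

### 4.1. Mean loss

Theorem 3.1 cannot simply be applied at $N=M-\mathcal Tx_{\rm L}$. The minimizer of a polyhedral model typically lies on its kinks, which form a null set. The next lemma overcomes this difficulty by averaging over $c$ as well.

For convex functions $\Psi_0,\Psi_1$ on $\mathbb M$, let $f_k(x)=c'x+\Psi_k(M-\mathcal Tx)$, and define

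$$\ell(\Psi_0,\Psi_1;c,M):=\max\Big\{f_0(x)-\min_Xf_0:\ x\in\operatorname*{argmin}_Xf_1\Big\}.$$

Given a compact set $\mathcal D$ of instances, let $\mathcal N_t$ be the closed $t$-neighborhood of $\{M-\mathcal Tx:(c,M)\in\mathcal D,\ x\in X\}$.

**Lemma 4.1.** *Let $X$ be any nonempty compact convex set, and let $\Lambda\ge1$, $\kappa>0$. Let $\Psi_0,\Psi_1,\bar\Psi$ be convex and $\Lambda$-Lipschitz, and let $\bar\Psi$ have a $\Lambda$-Lipschitz gradient on $\mathcal N_{3\kappa}$. Suppose that*

$$g:=|\nabla(\Psi_0-\bar\Psi)|+|\nabla(\Psi_1-\bar\Psi)|\le\kappa\quad\text{a.e.}$$

*Then, with $C$ depending only on $X,\mathcal T,\mathcal D,\Lambda,\kappa$,*

$$\int_{\mathcal D}\ell(\Psi_0,\Psi_1;c,M)\,dc\,dM\le C\int_{\mathcal N_{3\kappa}}g^2.$$

**Proof.** *Step 1: smoothing.* Mollify the three functions with a common kernel of radius $1/k<\kappa$, and keep the notation. The hypotheses persist on $\mathcal N_{2\kappa}$, and the new $\int_{\mathcal N_{2\kappa}}g^2$ is at most the old $\int_{\mathcal N_{3\kappa}}g^2$.

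Replace the constraint $x\in X$ by the penalty $\theta(x)=k\,d_k(x)+|x|^2/k$, where $d_k$ is $\operatorname{dist}(\cdot,X)$ mollified at radius $k^{-2}$. Put $G=\Psi_1-\Psi_0$ and $\Psi_t=\Psi_0+tG$ for $0\le t\le1$. Let $x_t$ minimize

$$\theta(x)+c'x+\Psi_t(M-\mathcal Tx),$$

and put $N_t=M-\mathcal Tx_t$.

Comparing $x_t$ with its projection on $X$ shows that $\operatorname{dist}(x_t,X)\to0$ uniformly as $k\to\infty$. Hence $N_t\in\mathcal N_\kappa$ for large $k$. Limit points of $x_0$ and $x_1$ solve the two original problems. For almost all instances these problems have unique solutions, because their optimal values are concave in $c$ and so differentiable almost everywhere. For such instances, optimality in the second problem gives

$$\ell\le\lim_{k\to\infty}\,[G(N_0)-G(N_1)].$$

The bracket is nonnegative, by the optimality of $x_0$ and $x_1$. By Fatou's lemma, it suffices to bound its integral uniformly in $k$.

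*Step 2: change of variables.* Differentiate the condition $c=\mathcal T'\nabla\Psi_t(N_t)-\nabla\theta(x_t)$ with respect to $t$. This gives

$$J\dot x_t=\mathcal T'\nabla G(N_t),\qquad J:=\nabla^2\theta(x_t)+\mathcal T'\nabla^2\Psi_t(N_t)\mathcal T .$$

Therefore

$$G(N_0)-G(N_1)\le C\int_0^1g(N_t)^2\operatorname{tr}(J^{-1})\,dt.$$

For fixed $t$, the map $(c,M)\mapsto(x_t,N_t)$ has the inverse

$$(x,N)\mapsto\big(\mathcal T'\nabla\Psi_t(N)-\nabla\theta(x),\ N+\mathcal Tx\big),$$

whose Jacobian determinant has absolute value $\det J$. For positive semidefinite matrices, $\det(I+A+B)\le\det(I+A)\det(I+B)$. Thus

$$\operatorname{tr}(J^{-1})\det J\le\det(I+J)\le C\det\big(I+\nabla^2\theta(x)\big)\det\big(I+\nabla^2\Psi_t(N)\big).$$

All points $x$ that occur satisfy $|x+\nabla\theta(x)|\le C$. Since $x\mapsto x+\nabla\theta(x)$ is injective, the integral of $\det(I+\nabla^2\theta)$ over these points is at most $C$. It remains to prove

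$$\int_{\mathcal N_\kappa}g^2\det(I+\nabla^2\Psi_t)\le C\int_{\mathcal N_{2\kappa}}g^2.\tag{11}$$

*Step 3: covering.* Let $\varepsilon$ be an integer power of $2$, and put

$$E_\varepsilon=\{N\in\mathcal N_\kappa:\varepsilon<g(N)\le2\varepsilon\}.$$

This set is empty unless $\varepsilon<\kappa$. At $N\in E_\varepsilon$, one of the functions $u=\Psi_0-\bar\Psi$, $u=\Psi_1-\bar\Psi$ has $|\nabla u(N)|\ge\varepsilon/2$. Convexity gives

$$\langle\nabla u(N+D),D\rangle\ge\langle\nabla u(N),D\rangle-\Lambda|D|^2\qquad(|D|\le\kappa).$$

Hence $g(N+D)\ge\varepsilon/8$ whenever $|D|\le\varepsilon/(8\Lambda)$ and $D$ makes an angle of at most $60^\circ$ with $\nabla u(N)$.

Choose a maximal $\varepsilon$-separated subset of $E_\varepsilon$, with $n_\varepsilon$ points. The sectors attached to these points are disjoint, so

$$n_\varepsilon\,\varepsilon^{\dim\mathbb M}\le C\operatorname{vol}\{N\in\mathcal N_{2\kappa}:g(N)\ge\varepsilon/8\}.$$

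On $E_\varepsilon$ we have $|\nabla\Psi_t-\nabla\bar\Psi|\le2\varepsilon$. The injective map $N\mapsto N+\nabla\Psi_t(N)$ therefore sends $E_\varepsilon$ into $n_\varepsilon$ balls of radius $C\varepsilon$. It follows that

$$\int_{E_\varepsilon}g^2\det(I+\nabla^2\Psi_t)\le C\varepsilon^2\operatorname{vol}\{N\in\mathcal N_{2\kappa}:g(N)\ge\varepsilon/8\}.$$

Summing over $\varepsilon$ proves (11). □

The mean estimate uses the condition

$$a'(M-\mathcal Tx)\ne0\qquad\text{for all }a\in\mathcal A,\ (c,M)\in\mathcal D,\ x\in X.\tag{12}$$

It says that no feasible decision keeps the right-hand side on one wall for all $\xi$. If $T$ is deterministic, it is enough that $a'H\ne0$ for all $a\in\mathcal A$, which excludes finitely many proper subspaces of matrices $H$.

**Theorem 4.2.** *Let $\mathcal D$ be a compact set of instances satisfying (12), and let $P$ satisfy (3). For each rectangular partition of mesh $\delta$ and all $i,j\in\{\rm E,L,U\}$,*

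$$\int_{\mathcal D}\ell(\Psi^i,\Psi^j;c,M)\,dc\,dM\le C\rho_K(\delta).$$

*In particular, the integrals over $\mathcal D$ of $\operatorname{loss}(x_{\rm L})$ and $\operatorname{loss}(x_{\rm U})$ are at most $C\rho_K(\delta)$.*

**Proof.** By compactness there is $\kappa>0$ such that $|a'N|\ge\kappa$ on $\mathcal N_{3\kappa}$ for all $a\in\mathcal A$. Take $\bar\Psi=\Psi^{\rm S}$. For small $\delta$, Lemmas 2.2 and 2.3 supply the hypotheses of Lemma 4.1, and Theorem 3.1 bounds $\int g^2$. For the other values of $\delta$ it suffices that $\ell\le C$. □

The case $i={\rm U}$, $j={\rm L}$ concerns the practice in [5] of evaluating the upper model at $x_{\rm L}$ instead of minimizing it. Under these hypotheses, the practice weakens the upper bound by only $O(\rho_K(\delta))$ on average.

### 4.2. Almost all instances

If $T$ is random, $M-\mathcal Tx^*$ can be degenerate for an open set of instances. To dispense with (12), we show that the approximate solutions eventually share any such degeneracy, and then work in a subspace.

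A *flat* $F$ is an intersection of walls, with $\mathbb R^m$ included. Let $\mathbb M_F$ consist of the matrices with columns in $F$, and let $\mathcal A_F$ consist of the normals in $\mathcal A$ that are not orthogonal to $F$.

**Lemma 4.3.** *Lemmas 2.2 and 2.3 and Theorems 3.1 and 4.2 hold for the restrictions of the functions to $\mathbb M_F$, with $\mathcal A_F$ in place of $\mathcal A$. In Theorem 4.2 one may use any nonempty compact convex feasible set, and any linear map into $\mathbb M_F$ in place of $\mathcal T$.*

**Proof.** The case $F=\{0\}$ is trivial, and Lemma 2.2(a) is inherited. Suppose a cell is not cut at $N\in\mathbb M_F$ relative to $\mathcal A_F$. Let $O$ be a small ball about $N$ in $\mathbb M_F$, and take $D_0$ as in Lemma 2.3. For small $t>0$, the cell is not cut anywhere on $O+tD_0$ relative to $\mathcal A$. For $a\in\mathcal A_F$ this follows from continuity, and for $a\perp F$ from $2\sqrt K\delta<1$. Letting $t\downarrow0$ gives Lemma 2.2(b).

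The later proofs use only Lemma 2.2, condition (3), and the fact that $\varphi(\cdot,\eta)$ is uniformly Lipschitz and linear between walls. The last property also holds on $F$. □

For given $M$, let $F(x)$ be the smallest flat with $M-\mathcal Tx\in\mathbb M_{F(x)}$. The next proof adapts the arguments for generic nondegeneracy in Drusvyatskiy and Lewis [3] and for the stability of active sets in Lewis [13].

**Lemma 4.4.** *Let $P$ have a density, and fix $M$. For almost all $c$, problem (1) has a unique solution $x^*$, and:*

(a) *there is $\alpha>0$ such that $\operatorname{loss}(x)\ge\alpha|x-x^*|^2$ on $X$;*

(b) *for all $\hat c$ near $c$, each solution $\hat x$ of (1) with cost $\hat c$ satisfies $M-\mathcal T\hat x\in\mathbb M_{F(x^*)}$.*

**Proof.** Let $f$ equal $E\phi$ on $X$ and $+\infty$ elsewhere. Its conjugate $f^*$ is finite and convex. By Alexandrov's theorem [6, Section 6.4], it has a second-order expansion at almost every point $-c$. At such a point $x^*=\nabla f^*(-c)$ is unique, and for some $C_1$ and all small $y$,

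$$\operatorname{loss}(x)\ge y'x-f^*(y-c)+f^*(-c)\ge y'(x-x^*)-C_1|y|^2.$$

Taking $y$ to be a small multiple of $x-x^*$ proves (a).

For (b), divide $X$ into the finitely many sets

$$S=\{x\in\operatorname{ri}X_0:F(x)=F\},$$

where $X_0$ is a face of $X$ and $F$ is a flat. Such a set is relatively open in

$$\mathcal L=\{x\in\operatorname{aff}X_0:M-\mathcal Tx\in\mathbb M_F\}.$$

Let $V$ be the direction space of $\mathcal L$, and write $c=c_V+c_\perp$ with $c_V\in V$ and $c_\perp\in V^\perp$.

For $x\in S$, the point $z=(M-\mathcal Tx)\tilde\xi$ lies in $F$, and almost surely on no wall that fails to contain $F$. At such $z$, each directional derivative of $\varphi(\cdot,\eta)$ is locally constant as $z$ moves in $F$. It is also linear in directions belonging to $F$. By dominated convergence, the directional derivatives of $E\phi$ are continuous on $S$ and linear on $V$. The normal cone of $X$ is constant on $S$ and orthogonal to $V$. Hence

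$$\partial f(x)=\zeta(x)+\Gamma(x)\qquad(x\in S),$$

where $\zeta(x)\in V$ is continuous, and the closed convex set $\Gamma(x)\subset V^\perp$ is continuous in the Hausdorff distance.

Consider the costs $c$ whose solution is unique and lies in $S$. For these, $x^*$ is the unique minimizer on $\mathcal L$, so it is determined by $c_V$. Also $-c_\perp\in\Gamma(x^*)$. The boundary of a convex set is null. By Fubini's theorem, for almost all these $c$ the point $-c_\perp$ is interior to $\Gamma(x^*)$ in $V^\perp$.

Take such a $c$, and let $\hat c$ be near it. A minimizer $\bar x$ of $f(x)+\hat c'x$ on $\mathcal L$ is near $x^*$, and so lies in $S$. Then $\zeta(\bar x)=-\hat c_V$, and $-\hat c_\perp$ is interior to $\Gamma(\bar x)$. Hence, for some $\varepsilon>0$ and all $x$,

$$f(x)+\hat c'x\ge f(\bar x)+\hat c'\bar x+\varepsilon\operatorname{dist}(x,\mathcal L).$$

All minimizers therefore lie in $\mathcal L$. □

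**Theorem 4.5.** *Let $P$ have a bounded density, and fix a sequence of rectangular partitions with meshes $\delta_\nu\to0$. For almost all $(c,h_0,H)$, problem (1) has a unique solution $x^*$, and any solutions $x^\nu$ of the lower models, or of the upper models, satisfy*

$$\operatorname{loss}(x^\nu)+|x^\nu-x^*|^2=o\big(\nu^2\rho_K(\delta_\nu)\big).$$

**Proof.** For a flat $F$, split $M=M_F+M_\perp$ orthogonally with $M_F\in\mathbb M_F$, and let $\mathcal T_F$ be the corresponding component of $\mathcal T$. The set

$$X_F=\{x\in X:M-\mathcal Tx\in\mathbb M_F\}$$

depends only on $M_\perp$. On it, $M-\mathcal Tx=M_F-\mathcal T_Fx$.

Let $O$ and $\mathcal D$ range over countable neighborhood bases of closed balls in the spaces of $x$ and $(c,M_F)$, respectively. Let $\ell_\nu$ be the largest loss of a minimizer of the $\nu$th model when both the model and the true problem are restricted to $X_F\cap O$. This is a Borel function of the instance.

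Fix $M_\perp$ such that $X_F\cap O$ is nonempty and (12) holds for $\mathcal A_F$, $\mathcal T_F$, $\mathcal D$ and $X_F\cap O$. Lemma 4.3 gives $\int_{\mathcal D}\ell_\nu\le C\rho_K(\delta_\nu)$. Consequently

$$\sum_\nu\frac{\ell_\nu}{\nu^2\rho_K(\delta_\nu)}<\infty\tag{13}$$

almost everywhere on $\mathcal D$. By Fubini's theorem, the exceptional instances for all $F,O,\mathcal D$ form a null set. Discard them, together with those excluded by Lemma 4.4.

Take a remaining instance and let $F=F(x^*)$. By Lemma 2.3(a), $x^\nu$ minimizes

$$c'x+E\phi(x)+C\delta_\nu|x-x^\nu|$$

over $X$. It therefore solves (1) for some cost within $C\delta_\nu$ of $c$. Thus $x^\nu\to x^*$, and Lemma 4.4(b) gives $x^\nu\in X_F$ for large $\nu$.

By the definition of $F$, we have $a'(M-\mathcal Tx^*)\ne0$ for all $a\in\mathcal A_F$. Sufficiently small neighborhoods $O$ of $x^*$ and $\mathcal D$ of $(c,M_F)$ therefore satisfy the restricted condition (12). For large $\nu$ we then have $\operatorname{loss}(x^\nu)\le\ell_\nu$. Now apply (13) and Lemma 4.4(a). □

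## 5. Comparison with the bounds

### 5.1. Order of the gap

To conclude that the solutions converge faster than the bounds, we must check that the gap does not enjoy the same cancellation. Write $\mathrm{gap}_\nu=\phi_{\rm U}(x_{\rm L}^\nu)-\phi_{\rm L}(x_{\rm L}^\nu)$ for the $\nu$th partition.

**Theorem 5.1.** *Let $K\ge2$, and let $P$ have a density that is bounded above and bounded away from zero on $\Omega$. Fix rectangular partitions whose sides lie between $\alpha\delta_\nu$ and $\delta_\nu=2^{-\nu}$, where $\alpha>0$ and $\nu$ is large. For almost all instances, either the recourse cost at $x^*$ is affine on $\Xi$ for every $\eta\in\Theta$, or*

$$\mathrm{gap}_\nu\asymp\delta_\nu^2\qquad\text{and}\qquad\operatorname{loss}(x_{\rm L}^\nu)=o(\mathrm{gap}_\nu^{\,p})\quad\text{for every }p<\tfrac12\min\{K+1,4\}.$$

**Proof.** By Lemma 2.3 and Theorem 4.5, only the lower estimate of the gap is needed. Put $N=M-\mathcal Tx^*$ and $F=F(x^*)$.

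We first show that, for almost all instances, no row vector $a'N$ with $a\in\mathcal A_F$ has a zero entry. Fix $F$, $M_\perp$ and the face $X_0$, and use $\mathcal L$ and $V$ from Lemma 4.4. Then $M_F=N+\mathcal T_Fx^*$, and $c_V$ is the projection on $V$ of $\mathcal T_F'\nabla(\Psi^{\rm E}|_{\mathbb M_F})(N)$. By Lemma 4.3, these formulas express $(c,M_F)$ as a locally Lipschitz function of $(x^*,c_\perp,N)$, on an open subset of $\mathcal L\times V^\perp\times\mathbb M_F$. The two spaces have equal dimension, so null sets are mapped to null sets. The excluded matrices $N$ form a null set, and Fubini's theorem proves the claim. Since $K\ge2$, it follows that no kink of $\xi\mapsto\varphi(N\tilde\xi,\eta)$ is parallel to a facet of $\Xi$.

Let $\pi_r$ be optimal rules for $\psi_r^{\rm L}(N)$. Then

$$\mathrm{gap}_\nu\ge E\phi(x^*)-\phi_{\rm L}(x^*)=\sum_r\int_{\Omega_r}\big[\varphi(N\tilde\xi,\eta)-\pi_r(\eta)'N\tilde\xi\big]\,dP.\tag{14}$$

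The integrands are nonnegative, so $P$ may be replaced by a positive multiple of Lebesgue measure.

Suppose the recourse cost is not affine in $\xi$ for some $\eta$. By continuity this holds on a relatively open set of $\eta$. Fix such an $\eta$ outside the boundaries of all the boxes $\Theta_r$. Write $\delta=\delta_\nu$, and allow constants to depend on $\eta$ and on the instance. There is a $(K-1)$-dimensional disc $\Sigma$ in the interior of $\Xi$ near which the cost is an affine function plus a positive multiple of the distance to the hyperplane of $\Sigma$.

Among the boxes $\Xi_r$ with $\eta\in\Theta_r$, at most $C\delta^{1-K}$ meet $\Sigma$. In each, the part of $\Sigma$ within $\tau\delta$ of the boundary has area at most $C\tau\delta^{K-1}$, because $\Sigma$ is parallel to no facet. For a small fixed $\tau$, these parts cover at most half of $\Sigma$. Hence at least $C^{-1}\delta^{1-K}$ of the boxes contain a ball of radius $\tau\delta$ centered on $\Sigma$.

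On such a ball, for small $\delta$, the integral of the cost exceeds that of any affine minorant by at least $C^{-1}\delta^{K+1}$. The integral over $\xi$ in (14) is thus at least $C^{-1}\delta^2$ for large $\nu$. Fatou's lemma in $\eta$ gives $\liminf\mathrm{gap}_\nu/\delta_\nu^2>0$. □

### 5.2. Sharpness of the mean rate

Take $L=0$, $\xi$ uniform on $\Xi$, and the newsvendor problem

$$\min\big\{cx+E(h_0+H\xi-x)_+:\ 0\le x\le4\sqrt K+1\big\}.\tag{15}$$

Let $\mathcal D$ be given by $0\le c\le1$, $2\sqrt K\le h_0\le2\sqrt K+1$ and $1\le|H|\le2$. Condition (12) holds, and $\phi_{\rm L}$ is Jensen's bound. The proof below combines the quantile representation of the continuous ranked probability score [9] with a lower estimate for half-space discrepancy of the kind found in [1,2].

**Theorem 5.2.** *Let $Q$ be a probability measure on $\Xi$ supported on at most $R$ points, and let $x_Q$ solve (15) with $Q$ in place of $P$. Then*

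$$\int_{\mathcal D}\operatorname{loss}(x_Q)\ge C^{-1}R^{-(K+1)/K}.$$

*For every rectangular partition with $R$ cells,*

$$\int_{\mathcal D}\operatorname{loss}(x_{\rm L})\ge C^{-1}R^{-\min\{K+1,4\}/K}.$$

**Proof.** Let $\Phi_P$ and $\Phi_Q$ be the distribution functions of $h_0+H\xi$ under the two measures. The two solutions are their $(1-c)$-quantiles, and the loss is the integral of $|\Phi_P-(1-c)|$ between these quantiles. By Fubini's theorem,

$$\int_0^1\operatorname{loss}(x_Q)\,dc=\frac12\int(\Phi_P-\Phi_Q)^2\,dt.\tag{16}$$

Put $\mu=P-Q$. By Plancherel's theorem, the right side is a constant multiple of $\int|\hat\mu(\tau H)|^2\tau^{-2}d\tau$. Integrating over $H$ in polar coordinates and applying the Cauchy–Schwarz inequality, we obtain

$$\int_{\mathcal D}\operatorname{loss}(x_Q)\ge C^{-1}\int\frac{|\hat\mu(y)|^2}{|y|^{K+1}}\,dy\ge C^{-1}\frac{\big(\int f\,d\mu\big)^2}{\int|\hat f(y)|^2|y|^{K+1}dy}\tag{17}$$

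for each nonzero smooth $f$ of compact support.

Divide $\Xi$ into at least $2R$ equal cubes of side $t\asymp R^{-1/K}$. Let $f$ consist of a scaled copy of a fixed nonnegative bump of height one in each cube whose interior misses the support of $Q$. Then $\int f\,d\mu\ge C^{-1}$. The denominator in (17) is at most $C\|f\|_2\|\nabla^{K+1}f\|_2\le Ct^{-K-1}$. This proves the first assertion.

For Jensen's bound, $Q$ is carried by the conditional means $\bar\xi^r$. Choose a fixed $f$ equal to $|\xi|^2$ on $\Xi$. Then

$$\int f\,d\mu=\sum_r\int_{\Omega_r}|\xi-\bar\xi^r|^2\,dP\ge C^{-1}R^{-2/K},$$

since $R$ balls of radius $C^{-1}R^{-1/K}$ cover at most half of $\Xi$. Now (17) gives the lower bound $C^{-1}R^{-4/K}$. Together with the first assertion, this proves the second. □

The uniform grid has $R=\delta^{-K}$, so the exponent in Theorem 4.2 cannot be raised. Adding independent uniform variables $\eta$ that do not affect the cost gives the same conclusion for every $L$.

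The exceptional set in Theorem 4.5 is also needed. In (15) take $H=(1,0,\dots,0)$ and the uniform grids with $\delta_\nu=2^{-\nu}$. For almost all $c\in[0,1]$, the point $x_{\rm L}^\nu-h_0$ is the midpoint of the grid interval containing $1-c$. The loss is half the squared distance between these two points. Hence $\limsup\operatorname{loss}(x_{\rm L}^\nu)/\delta_\nu^2=1/8$ for almost all such $c$, whatever the value of $K$.

### 5.3. Multiple partitioning

The partitions above are fixed in advance, but they need not be built in full.

**Proposition 5.3.** *Let $\mathcal S$ be a rectangular partition of mesh $\delta$. Let $\mathcal S'$ be a partition into rectangles that are unions of cells of $\mathcal S$; it may depend on the instance. Suppose that $x$ solves the lower model of $\mathcal S'$, and that at $x$ the two bounds agree on each cell of $\mathcal S'$ not belonging to $\mathcal S$. Then $x$ solves the lower model of $\mathcal S$.*

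**Proof.** A feasible affine rule remains feasible on a subcell. The lower model of $\mathcal S$ therefore dominates that of $\mathcal S'$. On each cell of $\mathcal S'$ not in $\mathcal S$, the coarse bound is already exact at $x$. Hence the two models agree at $x$. □

Fix a hierarchy of rectangles leading to $\mathcal S$. Split all cells that have a positive gap at the current $x_{\rm L}$ and do not yet belong to $\mathcal S$, solve the lower model again, and repeat. This form of the multiple partitioning in [5] ends after finitely many steps in the situation of Proposition 5.3. Theorems 4.2 and 4.5 apply to its output.

## 6. Concluding remarks

The errors that the cells contribute to a bound all have the same sign, so they accumulate in the gap. The errors they contribute to its gradient largely cancel when $K\ge2$ and the kinks are in general position, and it is the gradient that determines the decision. Under the hypotheses of Theorem 5.1, this gives an affirmative answer to the question of Edirisinghe and Ziemba. The rate depends on the number of random variables in the constraints, and not on the number in the costs.

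The results have limitations. They do not provide a sharper stopping certificate for a single instance, and the constants depend on the dimensions and on $W$. We have not shown that the logarithm in $\rho_3$ is necessary. Finally, the four strategies of [5] use the recourse solutions of the instance to choose where to cut, so they need not follow a fixed hierarchy and are not covered. Whether the cancellation survives such choices remains open.
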